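# TRADING BOND DIMENSION FOR DEPTH IN SELECTIVE CDES USING LIVE GATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graded linear controlled differential equations (CDEs) compute signature functionals whose coefficients have tensor-train (TT) form. With constant gates, an order-$K$ target of TT rank $R$ can require $R^{K-1}$ independent scalar chains. Selective models, however, use *live* gates, which depend on the current input. We ask how much depth, width and bond dimension such gates can replace. Allowing arbitrary continuous gates, we prove that depth $M$ reaches every interaction of order $2M$, but not every interaction of order $2M+1$. We then show that a single scalar chain of depth $(K-2)R+1$ approximates every TT-rank-$R$ target uniformly over paths of bounded length, and that this depth is optimal. Between these extremes we determine the exchange rate, including its leading constant. With $p=\lfloor (K-1)/2\rfloor$, the worst-case number of heads of depth $M>p$ and bond dimension $r$ is

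$$(1+o(1))\,\frac{\binom{K-1-p}{p}}{\binom{M-1}{p}}\Big(\frac Rr\Big)^{p}\qquad (R\to\infty).$$

Exact representation behaves differently: it can require $(R/4r)^p$ heads at every depth.

## 1 INTRODUCTION

Selective state-space models can be analysed as linear CDEs, whose outputs are linear functionals of a path signature (Muca Cirone et al., 2024). The Tensor-Decoupled CDE (TD-CDE) of Anonymous (2027) arranges its state in $M$ levels and couples adjacent levels by TT cores. With bond dimension one, each head is a chain of scalar integrators, and the model computes a tensor in canonical polyadic (CP) format. The theoretical case for a larger bond dimension is a separation theorem: some order-$K$ targets of TT rank $R$ on $d$ channels need $\min(d,R)^{\lfloor K/2\rfloor}$ chains.

That theorem treats deep chains with constant gates. A second theorem in the same paper treats live gates at depth one, and its Definition I.1 observes that the two classes are incomparable. The implemented model has both depth and live gates. The expressivity of this combination is examined only experimentally, and the experiment suggests that a gate is worth one additional level (Anonymous, 2027, Appendix J).

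We ask for the exact value of a live gate. Integrating out alternate letters already shows that it can exceed one level. For paths starting at zero,

$$\operatorname{Sig}(x)^{1234}=\int (x^1dx^2)(x^3dx^4)-\int(x^1x^3dx^2)(dx^4),$$

where both terms on the right are iterated integrals of length two. A less evident effect is that oscillating gates let information skip levels. Consecutive levels of one chain can then act as the parallel coordinates of a TT bond.

Our contributions are fourfold:

1. **Effective depth:** We characterise the signature functionals available at depth $M$. Live gates double the order that can be reached in full.
2. **One chain suffices:** We find, for every target, the least depth at which a single chain approximates it. This chain uses at most one more state than any dense gated linear CDE that does so.
3. **A sharp exchange rate:** We determine the worst-case number of heads for every depth and bond dimension. The answer is within a factor $2^{O(K)}$ for all parameters, and asymptotically exact as $R\to\infty$.
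4. **The cost of the limit:** The exponential separation persists for exact representation. Avoiding it requires gains that grow at least polynomially in the inverse error.

## 2 RELATED WORK

**Selective State-Space Models and Linear CDEs** Muca Cirone et al. (2024) recover signatures by stacking diagonal layers, and Walker et al. (2025) prove that several structured transition families are maximally expressive as their width grows. Heo et al. (2026) relate the number of layers, joined by nonlinear maps of the state, to derived length. Bloch et al. (2026) combine signature depth with learned decay and clocks. We count resources inside one layer, whose gates see only the current input.

**Tensor Decompositions and Path Signatures** Rank-one functionals of sequence features underlie Seq2Tens (Tóth et al., 2021). The separation in Anonymous (2027) adapts Khrulkov et al. (2018). The interleaved matricization used there appears earlier in Nisan & Wigderson (1997), and gives rank $R^{K-1}$ for iterated matrix multiplication. These arguments do not apply directly to live gates, because a gated chain need not have rank one. We apply the matricization after evaluating the model on products of loops. The span of loop signatures was identified by Diehl et al. (2024, Proposition 3.6), and our single-chain construction is a variant of Hankel realisation (Fliess, 1974).

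**Gauge Transformations and Oscillatory Controls** Iterated integrals of one-forms are due to Chen (1977). Proposition 3.1 below is the classical radial, or Fock–Schwinger, gauge. Producing Lie brackets by fast oscillation is due to Kurzweil & Jarník (1988) and Sussmann & Liu (1991). We oscillate in the input value, one coordinate at a time as in Nash (1954), so that one gate serves all paths simultaneously.

**Degeneration and Packing** The sharp constant uses monomial degeneration (Strassen, 1987) and nearly perfect hypergraph matchings (Frankl & Rödl, 1985; Pippenger & Spencer, 1989). Narrow models are known to become stronger in the limit in algebraic complexity (Bringmann et al., 2018). To our knowledge, the characterisations and resource bounds of Section 4 are new.

## 3 METHOD

**Scope.** We study one layer in continuous time with a linear read-out. Gates are arbitrary continuous functions of the current input, as in Definition I.1 of Anonymous (2027). This is more general than the sigmoid gates implemented there. Decay and the time letter are absent except in Proposition 4.6. We make no claim about training or about a fixed sampling grid.

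### 3.1 Gated heads

Let $\mathcal X$ be the set of continuous paths $x:[0,1]\to\mathbb R^d$ with $x_0=0$ and length at most one. Any other length bound reduces to this one by dilation. Closures refer to the norm $\|F\|=\sup_{x\in\mathcal X}|F(x)|$.

A *gate* is a continuous scalar- or matrix-valued one-form $A=\sum_k A^k(x)\,dx^k$ on the closed unit ball. Its norm is the supremum of $\|\sum_k A^k(x)v^k\|_{\rm op}$ over $|x|,|v|\le1$. The *transport* $P_A(x)$ of a square gate is the terminal value of $dP=PA$, $P_0=I$, along $x$.

A *head* of depth $M$ and bond dimension $r$ has $h^{(0)}\equiv1$ and row vectors $h^{(j)}\in\mathbb R^r$ satisfying

$$dh^{(j)}=h^{(j-1)}A_j,\qquad h^{(j)}_0=0,\qquad j=1,\dots,M. \tag{1}$$

Its output is $\sum_{j=1}^M h^{(j)}_1c_j$, for constant columns $c_j$. Let $\mathcal G(H,M,r)$ be the class of sums of $H$ heads. A *chain* is an iterated integral $\int\alpha_1\cdots\alpha_m$ of scalar gates. One head computes any chain of length $m\le M$.

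### 3.2 Targets and the loop algebra

Let $T$ be the tensor algebra of $\mathbb R^d$ truncated above degree $K$, and let $T_+$ be its positive-degree part. A *target* is $F_W(x)=W(\operatorname{Sig}(x))$, where $W$ is a linear form on $T$ with $W(1)=0$. We write $W\in\mathrm{TT}(K,R)$ if $W$ is supported in degree $K$ and

$$W(e_{i_1}\cdots e_{i_K})=G^{(1)}_{i_1}\cdots G^{(K)}_{i_K},$$

with cores of sizes $1\times R,\ R\times R,\ \dots,\ R\times1$.

The *loop algebra* $J\subset T_+$ is the non-unital algebra generated by Lie monomials of degree at least two. The *loop rank* $\rho(W)$ is the rank of the bilinear form $(a,b)\mapsto W(ab)$ on $J\times T_+$.

### 3.3 Removing the endpoint

A live gate sees $x_t$, so the state need not store it. Factoring it out of the signature leaves a system in which every step consumes at least two letters.

**Proposition 3.1** (Radial expansion)**.** *Define the polynomial one-forms*

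$$\omega=\sum_{n\ge1}\frac{n}{(n+1)!}\operatorname{ad}_x^n(dx),\qquad \eta=e^x\,dx,$$

*with values in $J$ and $T_+$ respectively. Then $Q_t=\operatorname{Sig}(x)_{0,t}\,e^{-x_t}$ satisfies $dQ=Q\omega$, and*

$$F_W=\sum_{m\ge0}W\Big(\int\underbrace{\omega\cdots\omega}_{m}\,\eta\Big). \tag{2}$$

### 3.4 Skipping levels

**Proposition 3.2** (Bracket closure)**.** *Let $V$ be a linear space of square matrices. The transport of any gate with values in the Lie algebra generated by $V$ is a uniform limit on $\mathcal X$ of transports of smooth $V$-valued gates.*

A *triangular head* has the states and read-out of (1), but each level may receive gated input from all lower levels. Block superdiagonal matrices generate all strictly block upper triangular matrices, since $E_{uv}=[E_{uw},E_{wv}]$ for a state $w$ at an intermediate level. Therefore

$$\text{the output of every triangular head lies in }\overline{\mathcal G(1,M,r)}. \tag{3}$$

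Both propositions are proved in Appendix A.

## 4 THEORETICAL ANALYSIS

### 4.1 Effective depth of a live gate

**Theorem 4.1** (Effective depth)**.** *The following are equivalent:*

- *(a) $F_W$ is a finite sum of chains of length at most $M$ with polynomial gates;*
- *(b) $F_W$ lies in the closure of $\bigcup_{H,r}\mathcal G(H,M,r)$;*
- *(c) $W$ vanishes on $J^MT_+$.*

*These conditions hold for every target of order at most $2M$. If $d\ge2$, they fail for some target of order $2M+1$.*

When the number of heads is unrestricted, the sigmoid clocks of TD-CDE already give this closure. Indeed, chains are multilinear in their gates, and sigmoids of affine functions have dense span (Cybenko, 1989). Table 5(b) of Anonymous (2027) is consistent with both the rule $M+1$ and the rule $2M$. The rules first differ at depth two and order four, which that table does not test. Proof in Appendix C.1.

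### 4.2 One chain versus TT rank

**Theorem 4.2** (Optimal single chain)**.** *For every target,*

$$F_W\in\overline{\mathcal G(1,M,1)}\iff M\ge\rho(W)+1.$$

*If $K\ge3$ and $W\in\mathrm{TT}(K,R)$, then $\rho(W)\le(K-2)R$. Equality holds for almost all cores when $d\ge2KR$.*

*Moreover, if $F_W$ is a limit of linear read-outs of dense gated systems $dh=hA+\alpha$ on $\mathbb R^n$, with path-independent initial states, then $n\ge\rho(W)$.*

Dense coupling thus saves at most one state over a scalar chain. The construction also need not hide a large parameter count in the gates.

**Proposition 4.3** (One signature coordinate)**.** *Let $W\in\mathrm{TT}(K,R)$ and $M=(K-1)R+1$. Then $F_W$ is a uniform limit of functionals $\operatorname{Sig}(\phi\circ x)^{1\,2\cdots M}$, where $\phi_j(x)=\sum_k\phi_{jk}(x^k)$. The derivatives $\phi_{jk}'$ are computed by a fixed circuit of $O(KdR^2)$ sums, products and sinusoids. Only its constants depend on the accuracy.*

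Both the state count and the parameter count are of the same order as for the TT model. Proofs in Appendix C.2.

### 4.3 The exchange rate

Let $H^*(K,R;M,r)$ be the least $H$ such that $F_W\in\overline{\mathcal G(H,M,r)}$ for all $d$ and all $W\in\mathrm{TT}(K,R)$. For $K\ge3$, put

$$p=\Big\lfloor\frac{K-1}2\Big\rfloor,\qquad N_m=\binom{K-1-m}{m}R^m\quad(0\le m\le p).$$

Theorem 4.1 gives $H^*=\infty$ for $M\le p$, since some word of length $K$ has a nonzero coefficient in $[e_1,e_2]^Me_1^{K-2M}$.

**Theorem 4.4** (Heads, depth and bond dimension)**.** *Let $K\ge3$ and $M\ge p+1$.*

*(a) For all $R$ and $r$,*

$$\frac{N_p}{r^p\binom{M-1}{p}}\ \le\ H^*\ \le\ 2^K\left\lceil\frac{R}{r\lfloor (M-1)/p\rfloor}\right\rceil^{p}.$$

*The lower bound applies to almost all cores when $d\ge2KR$.*

*(b) For fixed $K,M,r$ and $R\to\infty$,*

$$H^*=(1+o(1))\,\frac{N_p}{r^p\binom{M-1}{p}}.$$

Part (a) places $H^*$ within a factor $2^{O(K)}$ of $\max\{1,KR/(Mr)\}^p$. To this precision, depth and bond dimension matter only through their product. The coefficient $\binom{K-1-p}{p}$ in $N_p$ is $1$ for odd $K$ and $K/2$ for even $K$.

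The denominator counts the ways to visit $p$ inner states of a head in increasing order of level. Part (b) says that essentially every such route can carry a different term of the target, even though the routes share their states and gates. Proof in Appendices C.3 and C.4.

### 4.4 What the limit costs

Define the *gain* of a model by

$$\Gamma=\sum_{\text{heads}}\ \sum_{j=1}^M\frac{\|c_j\|\,\|A_1\|\cdots\|A_j\|}{j!}.$$

**Theorem 4.5** (Exact representation and gain)**.** *Let $K\ge3$ and $W\in\mathrm{TT}(K,R)$. Suppose that $\delta=\operatorname{dist}(F_W,\mathcal G(H,K,r))>0$. Then, for every $M$, each $F\in\mathcal G(H,M,r)$ of gain $\Gamma$ satisfies*

$$\|F-F_W\|\ge\frac\delta2\min\Big\{1,\frac{\delta}{2\Gamma}\Big\}^K.$$

*For $d\ge2KR$ and almost all cores, exact representation at any depth therefore requires*

$$H\ge\frac{N_p}{r^p\binom{K-1}{p}}\ge\Big(\frac R{4r}\Big)^p.$$

*Conversely, $\sum_{m=0}^p\binom{K-1-m}{m}\lceil R/r\rceil^m$ heads of depth $p+1$ always suffice for exact representation.*

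Proof in Appendix C.5. Table 1 evaluates the bounds in one case.

Table 1: Worst-case number of scalar heads for $K=9$ and $R=16$. The first row is the classical value $R^{K-1}$.

| Gates | Depth | Requirement | Heads |
|---|---|---|---|
| constant | at least 9 | exact or limit | $16^8\approx4.3\times10^9$ |
| live | at most 4 | exact or limit | impossible |
| live | 5 | exact or limit | between 65,536 and 110,449 |
| live | any | exact | at least 937 |
| live | 113 | limit | 1 |

### 4.5 Decay and time-dependent gates

An *extended head* has the same levels as (1) and a fixed initial state. It obeys $dh=h(\sum_kA^k(t,x)dx^k+B(t,x)dt)$, with continuous block upper triangular coefficients whose diagonal blocks may be nonzero. Its output is $h_1c(x_1)$. This covers the clock, decay, selection gate, time letter and bilinear read-out of a real TD-CDE head on raw inputs. Complex rotation is covered by doubling $r$.

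**Proposition 4.6** (Robustness of the lower bound)**.** *For $K\ge3$, $d\ge2KR$ and almost all cores, approximation by $H$ extended heads requires $Hr^p\binom{M+p}{p}\ge N_p$. This holds even if convergence is required only on $1$-Lipschitz paths.*

For $M\ge p+1$, this bound is within a factor $\binom{2p+1}{p}\le4^p$ of the lower bound in Theorem 4.4. Proof in Appendix C.6.

## 5 CONCLUSION

Live gates double the interaction order of a graded CDE and make depth interchangeable with bond dimension. The CP–TT separation persists for exact representation. In uniform approximation it disappears once a single chain has about as many states as the TT model. Our lower bounds concern arbitrarily small error and read-outs linear in the state. Fixed error under a path distribution, nonlinear read-outs, and the optimal growth of the gain remain open.

## A THE TWO TRANSFORMATIONS

### A.1 Proof of Proposition 3.1

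Write $S_t=\operatorname{Sig}(x)_{0,t}$, so that $dS=S\,dx$. The product rule gives

$$dQ=Q\big(e^x\,dx\,e^{-x}-(de^x)e^{-x}\big).$$

The standard identities

$$e^x\,dx\,e^{-x}=\sum_{n\ge0}\frac{\operatorname{ad}_x^n(dx)}{n!},\qquad (de^x)e^{-x}=\sum_{n\ge0}\frac{\operatorname{ad}_x^n(dx)}{(n+1)!}$$

show that $dQ=Q\omega$. Picard iteration terminates in $T$ and gives $Q=1+\int\omega+\int\omega\omega+\cdots\in1+J$. Substituting into $dS=Q\eta$ proves (2). □

### A.2 Proof of Proposition 3.2

Variation of constants gives

$$\sup_{\mathcal X}\|P_A-P_B\|\le\|A-B\|\,e^{\|A\|+\|B\|}. \tag{4}$$

It therefore suffices to approximate the transports of smooth gates.

**Lemma A.1** (One bracket)**.** *Let $A$ be a smooth gate, $a$ a smooth function, and $X,Y$ constant matrices. Put*

$$B_\nu=A+\sqrt\nu\,\big(2a(x)\cos(\nu x^k)X+\sin(\nu x^k)Y\big)dx^k,\qquad A'=A+a[X,Y]\,dx^k.$$

*Then $P_{B_\nu}\to P_{A'}$ uniformly on $\mathcal X$ as $\nu\to\infty$.*

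*Proof.* Define

$$U(x,\theta)=2a\cos\theta\,X+\sin\theta\,Y,\qquad g_1(x,\theta)=-2a\sin\theta\,X+\cos\theta\,Y.$$

Then $\partial_\theta g_1=-U$, and the mean of $Ug_1$ over $\theta$ is $a[X,Y]$. Hence

$$g_2(x,\theta)=\int_0^\theta\big(a[X,Y]-Ug_1\big)\,d\theta'$$

is smooth and periodic in $\theta$. Set $g(x)=I+\nu^{-1/2}g_1(x,\nu x^k)+\nu^{-1}g_2(x,\nu x^k)$. Uniformly on the ball,

$$dg=\big(-\sqrt\nu\,U+a[X,Y]-Ug_1\big)dx^k+O(\nu^{-1/2}),$$

$$B_\nu g=A+\big(\sqrt\nu\,U+Ug_1\big)dx^k+O(\nu^{-1/2}).$$

Since $g=I+O(\nu^{-1/2})$, it is invertible for large $\nu$, and $A_\nu=g^{-1}(B_\nu g+dg)$ tends uniformly to $A'$. The product rule gives

$$P_{B_\nu}(x)=g(0)\,P_{A_\nu}(x)\,g(x_1)^{-1}.$$

The claim follows from (4). □

*Proof of the proposition.* The generated Lie algebra is obtained from $V$ by finitely many extensions $V'\mapsto V'+\mathbb R[X,Y]$ with $X,Y\in V'$. It suffices to treat one extension. A smooth gate with values in the larger space has the form

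$$A+\sum_{k=1}^{l}a_k[X,Y]\,dx^k,$$

where $l\le d$ and $A$ is smooth and $V'$-valued. Lemma A.1 approximates its transport by transports of gates of the same form with $l-1$ in place of $l$. Induction on $l$ completes the proof. □

## B LOWER BOUNDS FROM LOOPS

The argument has three steps: (i) loop-algebra elements can be evaluated using short loops; (ii) on such loops, each head has bounded CP rank; (iii) a generic TT target has a matricization of large rank.

**Step (i): probes.** A *probe* is a finite formal sum $\mu=\sum_\gamma c_\gamma\gamma$ of piecewise linear paths from the origin, with $\sum_\gamma c_\gamma=0$. It is a *loop probe* if all these paths are closed. Functions of paths extend linearly to probes. Probes multiply by concatenation, translating the second path to the end of the first.

The following is a short-path form of the spanning result of Diehl et al. (2024).

**Lemma B.1** (Short probes)**.** *For each $b\in T_+$ and $\delta>0$, there is a probe with signature $b$ whose paths have length at most $\delta$. If $b\in J$, it can be chosen to be a loop probe.*

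*Proof.* In either case, the elements attainable for every $\delta$ form an algebra, by Chen's identity. It suffices to attain each Lie monomial $\lambda$, using loops when its degree is at least two.

Assign to a letter its coordinate segment. Assign to a bracket the group commutator of the two assigned paths, which is a loop. By induction, the assigned path $\gamma$ has signature $1+\lambda$ plus terms of higher degree.

Now $s\mapsto\operatorname{Sig}(s\gamma)$ is a polynomial of degree at most $K$, and its coefficient of $s^{\deg\lambda}$ is $\lambda$. Interpolation at $K+1$ sufficiently small values of $s$ expresses $\lambda$ as a combination of signatures of short paths. The coefficients sum to zero because $\lambda$ has no constant term. □

**Step (ii): the rank of a head.**

**Lemma B.2** (Route count)**.** *Let $m\ge1$ and $F_W\in\overline{\mathcal G(H,M,r)}$. Let $a_1,\dots,a_m$ range over finite subsets of $J$, and let $b$ range over a finite subset of $T_+$. Every matricization of the array $W(a_1\cdots a_mb)$ has rank at most $Hr^m\binom{M-1}{m}$.*

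*Proof.* Choose loop probes $\mu_{a_i}$ and probes $\mu_b$ whose paths have length at most $1/(m+1)$. All paths in the product $\mu_{a_1}\cdots\mu_{a_m}\mu_b$ lie in $\mathcal X$, and $F_W$ takes the value $W(a_1\cdots a_mb)$ on this product.

Write the output of a head as $e_0^\top P(x)c$, where $P$ is its transport. A loop returns the input to zero, so $P(\gamma\gamma')=P(\gamma)P(\gamma')$ whenever $\gamma$ is a loop. The value of the head on the product probe is therefore

$$e_0^\top P(\mu_{a_1})\cdots P(\mu_{a_m})P(\mu_b)\,c. \tag{5}$$

Each $P(\gamma)$ is block upper triangular with identity diagonal blocks. Probe coefficients sum to zero, so each $P(\mu)$ is strictly block upper triangular.

Expand (5) over its $m$ intermediate states. A nonzero term has levels $1\le j_1<\dots<j_m\le M-1$. There are $r^m\binom{M-1}{m}$ such state sequences, and each contributes a rank-one array. Sum over heads and pass to the limit. Matrices of bounded rank form a closed set, which proves the claim. □

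**Step (iii): a witness.**

**Lemma B.3** (Generic rank)**.** *Let $d\ge2KR$ and $1\le m\le p$. For almost all cores of $W\in\mathrm{TT}(K,R)$, one of the matricizations in Lemma B.2 has rank at least $N_m$.*

*Proof.* Given the cores, let $\Psi(e_i)$ be the block superdiagonal matrix with blocks $G_i^{(1)},\dots,G_i^{(K)}$. This defines a representation $\Psi$ of $T$. Its states are a source $(0,1)$, the pairs $(k,a)$ with $1\le k\le K-1$ and $a\in[R]$, and a sink $(K,1)$. We call $k$ the layer. The form $W$ is the source-to-sink entry of $\Psi$.

Draw an edge $(k-1,a)\to(k,a')$ whenever $a=1$ or $a'=1$. There are at most $2KR$ edges. Give each edge its own letter, and choose the cores so that $\Psi$ sends that letter to the corresponding matrix unit. Send unused letters to zero.

Suppose that $v$ lies at least two layers above $u$, or that $v$ is the sink and $u\ne v$. There is a route from $u$ to $v$ whose intermediate states have second coordinate $1$. Let $\lambda_{uv}$ be the left-nested bracket of its letters. Then $\Psi(\lambda_{uv})=E_{uv}$, and $\lambda_{uv}\in J$ if the layer gap is at least two.

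Call $\mathbf v=(v_0,\dots,v_{m+1})$ *admissible* if it runs from source to sink, its first $m$ layer gaps are at least two, and its last gap is at least one. Subtracting $i$ from the layer of $v_i$ shows that there are $\binom{K-1-m}{m}$ choices of layers. Thus there are $N_m$ admissible sequences.

For admissible $\mathbf v$ and $\mathbf v'$, take factors alternately from the two sequences:

$$D_{\mathbf v,\mathbf v'}=W\big(\lambda_{v_0v_1}\lambda_{v'_1v'_2}\lambda_{v_2v_3}\cdots\big),$$

with $m+1$ factors in all. The product of matrix units is nonzero exactly when $v_i=v'_i$ for all $1\le i\le m$. Hence $D$ is the identity matrix of size $N_m$. It is a submatrix of the matricization that separates even from odd factors.

Keep the elements $\lambda_{uv}$ fixed and vary the cores. Then $\det D$ is a nonzero polynomial in the cores, so it vanishes only on a null set. □

## C PROOFS FOR THE THEORETICAL RESULTS

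### C.1 Proof of Theorem 4.1

Assume (c). The terms of (2) with $m\ge M$ vanish. Expanding $\omega$ and $\eta$ in a basis of $T$ expresses the remaining terms as polynomial chains of length at most $M$. This proves (a), which implies (b).

Assume (b), and use the product probes of Lemma B.2 with $m=M$. Expression (5) contains $M+1$ strictly block upper triangular matrices on $M+1$ levels. It vanishes for every head, whatever its bond dimension. Taking limits gives (c).

Finally, $J^MT_+$ lies in degrees at least $2M+1$. When $d\ge2$ and $K=2M+1$, it contains the nonzero element $[e_1,e_2]^Me_1$. □

### C.2 Proofs of Theorem 4.2 and Proposition 4.3

*Lower bounds.* Lemma B.2 with $m=H=r=1$ gives $\rho(W)\le M-1$.

For a dense system, use the augmented state $(1,h)$. Applying a loop probe to the initial state gives a vector whose first coordinate is zero. The matrix of outputs on the probes $\mu_a\mu_b$ therefore has rank at most $n$. Taking limits gives $\rho(W)\le n$.

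*Construction.* For $a\in J$, define $f_a\in T_+^*$ by $f_a(b)=W(ab)$. The space $E=\{f_a:a\in J\}$ has dimension $\rho(W)$. The algebra $J$ acts on it by $(f\cdot c)(b)=f(cb)$, since $f_a\cdot c=f_{ac}$.

Let $E_k$ consist of the forms in $E$ that vanish in degrees greater than $k$. Then $E_0=0$, $E_K=E$ and $E_k\cdot J\subset E_{k-1}$. Choose a basis adapted to this filtration, ordered by decreasing $k$. In this basis, $J$ acts on row vectors by strictly upper triangular matrices.

Set $z_t=f_{Q_t-1}$ and $y_t=W(\operatorname{Sig}(x)_{0,t})$. Both start at zero, and Proposition 3.1 gives

$$dz=f_\omega+z\cdot\omega,\qquad dy=W(\eta)+z(\eta).$$

Thus $(1,z,y)$ is a triangular head of bond dimension one and depth $\rho(W)+1$, with output $F_W$. Apply (3).

*TT targets.* The algebra $J$ is graded and starts in degree two. The bilinear form defining $\rho(W)$ is therefore a direct sum of blocks indexed by $\deg a=2,\dots,K-1$. Each block factors through a bond of size $R$, so $\rho(W)\le(K-2)R$. Lemma B.3 with $m=1$ gives equality for almost all cores. □

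*Proof of Proposition 4.3.* Number the states of $\Psi$ as $0,\dots,M$, in order of layer. Then $F_W$ is the $(0,M)$ entry of the transport of the constant gate $\Psi(dx)$. Its nonzero entries $(u,v)$ satisfy $0<v-u<2R$.

Process the triples $(u,v,k)$ with $2\le v-u<2R$ in decreasing order of $v-u$. At each step, remove the current term $aE_{uv}\,dx^k$ by Lemma A.1, with $X=E_{u,u+1}$ and $Y=E_{u+1,v}$. Choose each frequency large enough that the errors of all steps sum to less than the desired accuracy.

Each step adds $O(1)$ operations and otherwise changes only two coefficients of $dx^k$, both closer to the diagonal. Coefficients of $dx^k$ remain functions of $x^k$ alone. After $O(MRd)=O(KdR^2)$ steps the gate is superdiagonal. Its entries have the form $\sum_kg_{jk}(x^k)dx^k=d\phi_j$, so the $(0,M)$ entry of its transport is $\int d\phi_1\cdots d\phi_M$. □

### C.3 Proof of Theorem 4.4(a)

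The lower bound is Lemmas B.2 and B.3 with $m=p$.

For the upper bound, define a *gated train with $m$ bonds of size $R$* to be a functional

$$\Phi=\sum_{a\in[R]^m}\int\alpha^0_{*a_1}\alpha^1_{a_1a_2}\cdots\alpha^m_{a_m*}, \tag{6}$$

where all the $\alpha$ are scalar gates. For $m=0$, this is a single line integral. We call the summand indexed by $a$ a *cell*. Each cell is a chain of length $m+1$.

**Lemma C.1** (Halving the number of bonds)**.** *If $W\in\mathrm{TT}(K,R)$, then $F_W$ is a sum, over $0\le m\le p$, of $\binom{K-1-m}{m}$ gated trains with $m$ bonds of size $R$.*

*Proof.* Apply $\Psi$ to (2) and expand the block products. The gate $\Psi(\omega)$ raises the layer by at least two, and $\Psi(\eta)$ raises it by at least one. Each admissible choice of intermediate layers contributes one train. These choices were counted in Lemma B.3, and none exists for $m>p$. □

Put $L=\lfloor(M-1)/p\rfloor$, and split $[R]$ into $\lceil R/(rL)\rceil$ parts of size at most $rL$. In (6), restrict each index $a_i$ to one part. Place the part for $a_i$ on levels $(i-1)L+1,\dots,iL$, and place the output on level $mL+1\le M$. The restricted train is then the output of a triangular head.

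By (3), the total number of heads needed is at most

$$\sum_{m=0}^p\binom{K-1-m}{m}\Big\lceil\frac R{rL}\Big\rceil^m\le2^K\Big\lceil\frac R{rL}\Big\rceil^p. \tag{7}$$

□

### C.4 Proof of Theorem 4.4(b)

Put $q=r^p\binom{M-1}{p}$. The trains in Lemma C.1 with $m<p$ contain $O(R^{p-1})$ cells in total, and we give each such cell its own head. It remains to prove the following lemma and let $\delta\to0$.

**Lemma C.2** (Using every route)**.** *For each $\delta>0$ there is a constant $C=C(p,M,r,\delta)$ such that every gated train with $p$ bonds of size $R$ lies in $\overline{\mathcal G(H,M,r)}$ for some*

$$H\le(q^{-1}+\delta)R^p+CR^{p-1}.$$

The proof has four steps: (i) pack the cells into copies of the route set of a head; (ii) build one triangular head for each copy; (iii) suppress long and misordered routes by scaling; (iv) cancel the other unwanted routes using $O(R^{p-1})$ extra heads.

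**Step (i): packing.** We use the Frankl–Rödl–Pippenger theorem in the following form (see Pippenger & Spencer, 1989). Fix $q\ge2$. Consider a sequence of $q$-uniform, $D$-regular hypergraphs with $D\to\infty$, in which the maximum number of edges containing two given vertices is $o(D)$. Then there are matchings covering all but an $o(1)$ fraction of the vertices.

Let $U=[M-1]\times[r]$ be the inner states of a head, and write $\ell(u)$ for the level of $u$. Define

$$\Sigma=\{(u_1,\dots,u_p)\in U^p:\ \ell(u_1)<\dots<\ell(u_p)\},\qquad|\Sigma|=q.$$

A *tile* in $[n]^p$ is the image of $\Sigma$ under a product $\pi=\pi_1\times\dots\times\pi_p$ of injections $\pi_i:U\to[n]$.

Suppose $q\ge2$ and $n\ge|U|$. The hypergraph of tiles is invariant under the transitive action of $\operatorname{Sym}(n)^p$, so it is regular of some degree $D$. Fix a vertex $a$. Its codegrees with the other vertices sum to $(q-1)D$. They are constant on orbits of the stabiliser of $a$, and every orbit other than $\{a\}$ has at least $n-1$ elements. Thus every codegree is at most $(q-1)D/(n-1)$. Since some codegree is positive, $D\to\infty$ as $n\to\infty$.

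We may therefore fix $n$ and a family of disjoint tiles covering all but $\delta n^p$ points of $[n]^p$. For $q=1$, the tiles are single points and such a family exists trivially. Fix a defining map $\pi$ for each tile. None of these choices depends on $R$.

**Step (ii): one head per tile.** Put $B=\lceil R/n\rceil$. Pad the train with zero gates, and identify each bond index set with $[B]\times[n]$. The cells then form $B^p$ cubes, indexed by $\beta\in[B]^p$. Use the same packing in every cube. Each uncovered cell receives its own head, at a total cost of at most $\delta(Bn)^p$.

There are at most $(Bn)^p/q$ pairs $(\beta,\pi)$. For each pair we build a triangular head on the source at level $0$, the states $U$, and one sink at level $M$. Put $\iota_i(u)=(\beta_i,\pi_i(u))$ for $1\le i\le p$, and put $\iota_0(\text{source})=\iota_{p+1}(\text{sink})=*$. Introduce the following typed edges:

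- an edge of type $0$ from the source to each $u\in U$;
- an edge of each type $1,\dots,p-1$ from $u$ to $v$, for all $u,v\in U$ with $\ell(u)<\ell(v)$;
- an edge of type $p$ from each $u\in U$ to the sink.

Let $\varepsilon>0$. An edge $u\to v$ of type $i$ carries the gate

$$\varepsilon^{w}\,\alpha^i_{\iota_i(u),\,\iota_{i+1}(v)},\qquad w=C_0+i\,2^{\ell(u)}-(i+1)\,2^{\ell(v)},\qquad C_0=(p+2)^2\,2^M.$$

The $(u,v)$ entry of the head's gate is the sum over parallel edges. Read out the sink with coefficient $\varepsilon^{-w_0}$, where $w_0=(p+1)(C_0-2^M)$.

By Picard iteration, the output is a finite sum over typed routes from source to sink. A route of total weight $w$ contributes $\varepsilon^{w-w_0}$ times a chain that does not depend on $\varepsilon$. The set of typed routes depends only on $p,M,r$.

**Step (iii): long and misordered routes.** Every edge has weight at least $C_0-(p+1)2^M>0$. A route with at least $p+2$ edges therefore has

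$$w\ge(p+2)\big(C_0-(p+1)2^M\big)>(p+1)C_0>w_0.$$

Its contribution tends to zero uniformly as $\varepsilon\to0$.

Next consider a route that uses each type exactly once. Let its levels be $0=j_0<\dots<j_{p+1}=M$, and let its successive types be $\tau(0),\dots,\tau(p)$. Put $\Delta_k=2^{j_{k+1}}-2^{j_k}$. Its $k$-th edge has weight $C_0-2^{j_{k+1}}-\tau(k)\Delta_k$. When $\tau$ is the identity, the weights telescope to $w_0$. In general, therefore,

$$w-w_0=\sum_{k=0}^p\big(k-\tau(k)\big)\Delta_k.$$

The numbers $\Delta_k$ are strictly increasing, because $\Delta_k\ge2^{j_k}>\Delta_{k-1}$. By the rearrangement inequality, $w>w_0$ unless $\tau$ is the identity.

Among these routes, only the correctly ordered ones survive the limit. They correspond bijectively to $\Sigma$, and they contribute exactly the cells of tile $\pi$ in cube $\beta$, each with coefficient one.

**Step (iv): the remaining routes.** A remaining route has at most $p+1$ edges and does not use every type exactly once. Its contribution may diverge as $\varepsilon\to0$, so we cancel it exactly.

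Let $n_i$ be its number of edges of type $i$. Then $n_0=n_p=1$, and

$$\sum_{i=1}^p(n_{i-1}+n_i)=2\sum_{i=0}^pn_i-2\le2p.$$

If all $p$ summands on the left were at least two, they would all equal two. Since $n_0=1$, every $n_i$ would then equal one, which is excluded. Hence $n_{i-1}+n_i\le1$ for some $i$.

The cube index $\beta_i$ occurs only in gates of types $i-1$ and $i$. It therefore occurs in at most one gate of this route. Fix the route, the tile $\pi$, and the other coordinates of $\beta$. By multilinearity, the sum of the contributions over $\beta_i$ is a single chain.

It follows that the total contribution of this route and tile, over all cubes, is a sum of $B^{p-1}$ chains of length at most $p+1\le M$. Subtract these chains using additional heads. The numbers of tiles and typed routes do not depend on $R$, so all the cancellations together cost $O(B^{p-1})$ heads.

The resulting sum of triangular heads converges uniformly to $\Phi$ as $\varepsilon\to0$. Its number of heads is independent of $\varepsilon$ and is at most

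$$(q^{-1}+\delta)(Bn)^p+O(B^{p-1}).$$

Since $Bn\le R+n$, statement (3) proves Lemma C.2. Together with the lower bound in part (a), this proves Theorem 4.4(b). □

### C.5 Proof of Theorem 4.5

Delete the levels above $K$ from $F$, and call the result $F'$. For $0<s\le1$, the functional $x\mapsto s^{-K}F'(sx)$ belongs to $\mathcal G(H,K,r)$.

On a path of length at most $s$, level $j$ has norm at most $s^j\|A_1\|\cdots\|A_j\|/j!$. The deleted levels therefore contribute at most $\Gamma s^{K+1}$. Since $F_W(sx)=s^KF_W(x)$,

$$\delta\le s^{-K}\|F-F_W\|+s\Gamma.$$

Taking $s=\min\{1,\delta/(2\Gamma)\}$ proves the error bound.

Exact representation consequently forces $F_W\in\overline{\mathcal G(H,K,r)}$. Apply the lower bound of Theorem 4.4(a) at depth $K$, and use $N_p\ge R^p$ and $\binom{K-1}{p}\le\binom{2p+1}{p}\le4^p$.

For the converse, take $L=1$ in the construction leading to (7). It then couples only adjacent levels and has depth at most $p+1$, so no limit is needed. □

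### C.6 Proof of Proposition 4.6

Repeat the proof of Lemma B.2 with $m=p$. Divide $[0,1]$ into $p+1$ equal intervals. Traverse every path of the $i$-th probe at constant speed on the $i$-th interval. The concatenated paths are $1$-Lipschitz, and their signatures are unchanged.

Each probe now starts at a prescribed time with input zero. Formula (5) therefore still holds, using the head's initial state and the transport for the relevant interval in each factor. The endpoint-dependent read-out is absorbed into the last factor, before summing over the paths of the last probe.

All transports are block upper triangular, so the intermediate levels satisfy $0\le j_1\le\dots\le j_p\le M$. There are at most $r^p\binom{M+p}{p}$ corresponding state sequences. Every matricization of the target array thus has rank at most $Hr^p\binom{M+p}{p}$. Lemma B.3 completes the proof. □
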